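# A converse to Hölder stability in stochastic programs with probabilistic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Solutions of convex programs with a joint probabilistic constraint are known, under suitable conditions, to be Hölder continuous with rate 1/2 in the Kolmogorov distance. We ask, conversely, what accurate solutions imply about the perturbed distribution. The original distribution function on $\mathbb R^s$ is assumed to be locally $C^2$, with positive partial derivatives and a strongly convex negative power. The perturbed measure is arbitrary. We introduce a tangential discrepancy $\tau$ and compare it with the largest solution error $E$ in a family of two-dimensional programs with linear objective. We prove $E=O(\tau)$ and, for $s\ge3$ and on a smaller domain, $\tau=O(E\sqrt{\log(1/E)})$. The logarithm cannot be removed, and the converse fails for $s=2$. If the original measure also has a density that is locally bounded below, then the number of weighted scenarios needed for $E\le\varepsilon$ is $\varepsilon^{-2}$ up to logarithms when $s\geq 3$. For two independent components it has exact order $\varepsilon^{-3/2}$.

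**Keywords:** stochastic programming, probabilistic constraints, quantitative stability, converse theorem, scenario generation, irregularities of distribution

**AMS subject classifications:** 90C15, 90C31, 11K38

## 1 Introduction

Requiring a system of random inequalities $\xi\le Ax$ to hold with probability at least $p$ leads to the program

$$\mathbf P(\mu)\qquad \min\{g(x)\mid x\in X,\ F_\mu(Ax)\ge p\}.$$

Here $g$ is convex quadratic, $X$ is a polyhedron, and $F_\mu$ is the distribution function of the law $\mu\in\mathcal P(\mathbb R^s)$ of $\xi$. In computations, $\mu$ is usually replaced by another measure $\nu$, such as a statistical estimate or a finite set of weighted scenarios.

Henrion and Römisch [5, Theorem 4.3] proved that, under convexity and nondegeneracy conditions on $\mathbf P(\mu)$, the localized solution set then moves by at most a multiple of $\|F_\mu-F_\nu\|_\infty^{1/2}$. They refined this in [6], where they also obtained an upper Lipschitz estimate for a restricted class of perturbations. Distances adapted to a given class of models are studied systematically in [9]. Stability estimates are the basis of the scenario reduction and generation methods in [4], [7]. More recently, rates for relaxed versions of the perturbed program were derived under weaker regularity assumptions in [12].

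All these estimates lead from the measures to the solutions. They leave open whether some unusual approximation $\nu$ could reproduce the solutions of a whole class of programs far better than predicted. An example attaining the exponent 1/2 does not settle this, since it concerns only one family of perturbations.

The purpose of this paper is to describe the measures that give accurate solutions. For locally smooth $F_\mu$ with positive partial derivatives and the strong convexity property of [5], the answer is as follows. Accuracy of order $\varepsilon$ is obtained if $F_\nu$ is within $\varepsilon$ of $F_\mu$ and varies by at most $\varepsilon|z-z'|+\varepsilon^2$ *along the level surfaces of* $F_\mu$. For $s\ge3$ this condition is also necessary for uniform accuracy in a simple family of programs, up to a factor $\sqrt{\log(1/\varepsilon)}$ and a shrinking of the domain (Theorem 2.1). We know of no earlier converse of this kind.

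Section 2 states the results. Section 3 proves sufficiency. The idea of splitting a perturbation into a part with small Lipschitz constant and a uniformly small part is familiar from parametric optimization (cf. [2, Proposition 4.32]). What is specific here is that only tangential variation matters. Section 4 proves necessity, which is the main contribution, and shows that the logarithm is unavoidable. In Section 5 we combine the converse with Roth's method [11]. If $\mu$ has a density that is locally bounded below and $s\ge3$, then no choice of $N$ scenarios and weights gives a worst-case solution error of smaller order than $N^{-1/2}$. For $s\ge4$ even this order cannot be reached. For two independent components, in contrast, the optimal order is $N^{-2/3}$ (Theorem 5.1).

## 2 A two-sided result on quantitative stability

We write $|\cdot|$ for the maximum norm, $e_i$ for the unit vectors, $\mathbf 1=(1,\dots,1)$, and $\wedge,\vee$ for the componentwise minimum and maximum. Put $F=F_\mu$ and $D=F_\nu-F$. Fix $z^0\in\mathbb R^s$ and $\eta>0$, and let $Q_k=z^0+[-k\eta,k\eta]^s$. The following is assumed throughout.

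**(A)** $s\ge2$, $F$ is $C^2$ near $Q_4$, all $\partial_iF$ are positive on $Q_4$, and $F^r$ is strongly convex on $Q_4$ for some $r<0$.

The last requirement is condition (iv) of [5, Theorem 4.2]. For example, (A) holds on every cube for a nondegenerate normal distribution with independent components. With $u=-F^r$, there are constants $0<\kappa\le1\le M$ such that, for $y,z\in Q_4$,

$$\kappa\le\partial_iF(y)\le M,\qquad |F(z)-F(y)-\langle\nabla F(y),z-y\rangle|\le M|z-y|^2,\tag{1}$$

$$\langle\nabla u(y),z-y\rangle\ge u(z)-u(y)+\kappa|z-y|^2.\tag{2}$$

Note that $\nabla u(y)$ is a positive multiple of $\nabla F(y)$.

Let $y\in Q_2$, and let $\Pi$ be a two-dimensional affine plane through $y$ that is parallel to some coordinate axis. The associated *test program* is

$$\min\{\langle\nabla F(y),z\rangle\mid z\in\Pi\cap Q_3,\ F_\nu(z)\ge F(y)\}.\tag{3}$$

It has the form $\mathbf P(\nu)$, with a linear objective, a polygon $X$ and $A=I$. For $\nu=\mu$ its unique solution is $y$, by (2). Define the *solution error*

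$$E(\nu)=\sup\{|z-y|\mid y\in Q_2,\ \Pi\text{ as above},\ z\text{ solves (3)}\},$$

with $E(\nu)=\infty$ if some test program is infeasible.

The *tangential discrepancy* $\tau_k(\nu)$ is the infimum of all $\varepsilon>0$ such that

$$|D|\le\varepsilon\ \text{ on }Q_k,\qquad |F_\nu(z)-F_\nu(z')|\le\varepsilon|z-z'|+\varepsilon^2\quad\text{for }z,z'\in Q_k\text{ with }F(z)=F(z').\tag{4}$$

**Theorem 2.1** *Under (A) there are $L,\delta>0$ such that the following holds for all $\nu\in\mathcal P(\mathbb R^s)$ and $\varepsilon\in(0,\delta)$.*

*(i) If $\tau_4(\nu)\le\varepsilon$, then $E(\nu)\le L\varepsilon$.*

*(ii) If $s\ge3$ and $E(\nu)\le\varepsilon$, then $\tau_1(\nu)\le L\varepsilon\sqrt{\log(1/\varepsilon)}$.*

Part (i) extends to the programs of [5]. Let $\Psi(\mu)$ be the solution set of $\mathbf P(\mu)$, let $\Psi_V(\nu)$ be the solution set of $\mathbf P(\nu)$ with the additional constraint $x\in\operatorname{cl}V$, and let $d_H$ be the Hausdorff distance.

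**Theorem 2.2** *In addition to (A), assume that*

*(i) $\mu$ is $r$-concave, and $F(A\bar x)>p$ for some $\bar x\in X$;*

*(ii) $\Psi(\mu)$ is nonempty, bounded and disjoint from $\operatorname{argmin}_Xg$;*

*(iii) $A(\Psi(\mu))\subseteq\operatorname{int}Q_3$.*

*Then there are $L,\delta>0$ and a neighbourhood $V$ of $\Psi(\mu)$, depending on the program, such that*

$$d_H(\Psi(\mu),\Psi_V(\nu))\le L\,\tau_4(\nu)\qquad\text{whenever }\tau_4(\nu)<\delta .$$

Directly from (4),

$$\tau_k(\nu)\le\big(2\sup\nolimits_{Q_k}|D|\big)^{1/2},\qquad \tau_k(\nu)\le\max\{\sup\nolimits_{Q_k}|D|,\ \operatorname{Lip}_{Q_k}D\}.\tag{5}$$

Thus, under (A), Theorem 2.2 contains both the Hölder estimate of [5] and a Lipschitz estimate for smooth perturbations.

It can also be applied with $\eta/4$ in place of $\eta$ and combined with Theorem 2.1(ii). For $s\ge3$, accuracy $\varepsilon$ in the test programs therefore implies accuracy $O(\varepsilon\sqrt{\log(1/\varepsilon)})$ in every program of Theorem 2.2 with $A(\Psi(\mu))\subseteq\operatorname{int}Q_{3/4}$.

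In the proofs, $\varepsilon$ is sufficiently small. The positive constants $c,C$, and those in $O(\cdot)$, never depend on $\nu$ or $\varepsilon$. We often use that, for $h\ge0$, the increment

$$F_\nu(z+he_i)-F_\nu(z)=\nu\{\xi\mid z_i<\xi_i\le z_i+h,\ \xi_l\le z_l\ (l\ne i)\}\tag{6}$$

is nonnegative and nondecreasing in each $z_l$, $l\neq i$.

## 3 From distributions to solutions

The second condition in (4) concerns only tangential directions. By (6), however, it also restricts the variation across level surfaces.

**Lemma 3.1** *Fix $0<k<k'\le4$ and let $\tau_{k'}(\nu)\le\varepsilon$. Then, for $z,z'\in Q_k$,*

$$|D(z)-D(z')|\le C(\sqrt\varepsilon\,|z-z'|+\varepsilon^2),\tag{7}$$

$$F(z')\ge F(z)+C_1\varepsilon(|z-z'|+\varepsilon)\ \Longrightarrow\ F_\nu(z')\ge F_\nu(z).\tag{8}$$

**Proof:**
Let $y\in Q_{(k+k')/2}$, $\varepsilon\le\ell\le\sqrt\varepsilon$ and $0<h\le\ell$. For $a,b=O(\ell)$ define $t(a,b)$ by

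$$F(y+t(a,b)e_1)=F(y+ae_2+be_1).$$

Then $t(0,b)=b$, $c\le\partial_at\le C$ and $\partial_bt=1+O(\ell)$. Put $\psi(t)=F_\nu(y+te_1)$. By (4), $F_\nu(y+ae_2+be_1)=\psi(t(a,b))+O(\varepsilon\ell)$. Hence (6) gives

$$\psi(h)-\psi(0)\le\psi(t(a,h))-\psi(t(a,0))+C\varepsilon\ell\qquad(a\ge0),$$

and the reverse inequality, with $-C\varepsilon\ell$, for $a\le0$.

The intervals $[t(a,0),t(a,h)]$ have length $h(1+O(\ell))$ and move continuously with $a$. Let $n=\lceil\ell/h\rceil$. We can choose $n$ of them with $a\ge0$ that tile an interval $[0,t_+]$, and $n$ with $a\le0$ that tile an interval $[t_-,0]$. Here $|t_\pm|=nh(1+O(\ell))\le3\ell$. Averaging the inequalities over each tiling and subtracting the Taylor expansion of $F$, we obtain

$$|D(y+he_1)-D(y)|\le\frac h\ell\sup_{|t|\le3\ell}|D(y+te_1)-D(y)|+C(h+\varepsilon)\ell .$$

First take $\ell=\sqrt\varepsilon$ and use $|D|\le\varepsilon$. This shows that the left side is $O(\varepsilon^{3/2})$ for $h\le3\varepsilon$. Then take $y\in Q_k$ and $\ell=\varepsilon$, and insert this bound on the right. The left side is thus $O(\sqrt\varepsilon\,h+\varepsilon^2)$ for $h\le\varepsilon$. The same holds in every coordinate direction, and (7) follows by summation.

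For (8), choose $z''$ on the segment from $z'$ to $z\wedge z'$ with $F(z'')=F(z)$. Then $|z''-z|\le|z'-z|$ and $\kappa|z'-z''|\le F(z')-F(z)$. Applying (4) to $z,z''$ and (7) to $z'',z'$ yields

$$F_\nu(z')-F_\nu(z)\ge\tfrac12(F(z')-F(z))-C\varepsilon(|z-z'|+\varepsilon).\qquad\square$$

**Proposition 3.2** *Let $\varphi$ be proper, convex and lower semicontinuous, with domain in $Q_3$. Suppose that for every $q$ with $|q-p|\le\sigma$ there are $y_q$ and $\lambda_q>0$ such that*

$$F(y_q)=q,\qquad\lambda_q\nabla u(y_q)\in\partial\varphi(y_q),\qquad|y_q-y_p|\le\Lambda|q-p|.\tag{9}$$

*Then there are $L,\delta>0$, depending only on $\sigma$, $\Lambda$ and the data in (A), with the following property. If $\tau_4(\nu)\le\varepsilon<\delta$, then $\operatorname{argmin}\{\varphi(z)\mid F_\nu(z)\ge p\}$ is nonempty and lies within $L\varepsilon$ of $y_p$.*

**Proof:**
By (2) and (9), for $|q-p|\le\sigma$ and $z\in Q_3$,

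$$\varphi(z)\ge\varphi(y_q)+\lambda_q\big(u(z)-u(y_q)+\kappa|z-y_q|^2\big).\tag{10}$$

The point $y_{p+\varepsilon}$ is feasible for $\nu$, so a minimizer $z$ exists by compactness. Whenever $y_q$ is feasible for $\nu$, (10) gives

$$\kappa|z-y_q|^2\le u(y_q)-u(z).\tag{11}$$

Taking $q=p+\varepsilon$ shows $F(z)\le p+\varepsilon$. Feasibility of $z$ gives $F(z)\ge p-\varepsilon$.

Put $d=|z-y_p|$ and $q=F(z)+C_1\varepsilon(d+K\varepsilon)$. If $K\varepsilon\le1$, then $|q-p|\le C_2\varepsilon$ with $C_2$ independent of $K$. Choose $K=\Lambda C_2+1$. Then $|z-y_q|+\varepsilon\le d+K\varepsilon$, so (8) shows that $y_q$ is feasible for $\nu$. Now (11) gives $|z-y_q|^2\le C\varepsilon(d+\varepsilon)$. Since $|y_q-y_p|=O(\varepsilon)$, it follows that $d=O(\varepsilon)$. $\square$

**Proof of Theorem 2.1(i):**
Let $p=F(y)$, and let $\varphi$ be the objective of (3) plus the indicator function of $\Pi\cap Q_3$. Write $\Pi=y+\operatorname{span}\{v,e_j\}$ with $|v|=1$ and $\langle\nabla F(y),v\rangle=0$. Consider the equations

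$$F(z)=q,\qquad\langle\nabla F(z),v\rangle=0\qquad(z\in\Pi).$$

At $z=y$, their Jacobian determinant in the basis $v,e_j$ is $-\partial_jF(y)\langle v,\nabla^2F(y)v\rangle$. This is bounded away from zero by (1) and (2). The inverse function theorem provides solutions $y_q$ with $|y_q-y|\le\Lambda|q-p|$ for $|q-p|\le\sigma$. By compactness, $\sigma$ and $\Lambda$ can be chosen independently of $y,v,j$. Finally, (9) holds with $\lambda_q=\partial_jF(y)/\partial_ju(y_q)$, and Proposition 3.2 applies. $\square$

**Proof of Theorem 2.2:**
We use the reduction in [5, Proposition 4.1 and the proof of Theorem 4.2]. Choose $V$ so that $\operatorname{cl}V$ is a polytope with $A(\operatorname{cl}V)\subseteq Q_3$, and put $X_V=X\cap\operatorname{cl}V$. Let $\varphi(y)$ and $S(y)$ be the value and solution set of $\min\{g(x)\mid x\in X_V,\ Ax=y\}$. The cited results state the following:

- $\varphi$ is convex, and $S$ is Hausdorff Lipschitz on $A(X_V)$.
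- $\Psi_V(\nu)=S(\operatorname{argmin}\{\varphi\mid F_\nu\ge p\})$.
- The problem $\min\{\varphi\mid F\ge p\}$ has a Slater point and a unique solution $y_p$, which does not minimize $\varphi$.

It therefore suffices to verify (9).

On the compact set $\operatorname{argmin}\varphi$ we have $F<p$. Thus, for $q$ near $p$, the problem $\min\{\varphi\mid F\ge q\}$ has a solution $y_q$ and a multiplier $\lambda_q>0$ satisfying the first two relations in (9). The multipliers are bounded, by Slater's condition. Let $\lambda$ be any multiplier at level $p$. Adding two instances of (10) gives

$$\kappa(\lambda+\lambda_q)|y_q-y_p|^2\le(\lambda_q-\lambda)(u(y_q)-u(y_p)).\tag{12}$$

In particular, $y_q\to y_p$ as $q\to p$.

The graph of $\partial\varphi$ is $\{(Ax,w)\mid x\in X_V,\ A^Tw\in\nabla g(x)+N_{X_V}(x)\}$, a finite union of polyhedra. Such a multifunction is locally upper Lipschitz [10], so

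$$\operatorname{dist}\big(\lambda_q\nabla u(y_p),\partial\varphi(y_p)\big)=O(|y_q-y_p|).$$

The multipliers at level $p$ are the solutions of the linear system $\lambda\geq0$, $\lambda\nabla u(y_p)\in\partial\varphi(y_p)$, and they are bounded away from zero. By Hoffman's error bound [8], one of them satisfies $|\lambda-\lambda_q|=O(|y_q-y_p|)$. Inserting it into (12) yields $|y_q-y_p|=O(|q-p|)$. $\square$

## 4 From solutions to distributions

In Sections 4.1 and 4.2 we assume $E(\nu)\le\varepsilon$. The difficulty is that an optimal solution selects a point where $F_\nu$ is favourable, whereas (4) concerns all points.

We first use test programs to move a point along a level surface without decreasing $F_\nu$. Repeating a closed cycle of such moves then allows us to compare increments of $F_\nu$. Finally, a third coordinate is used to exclude concentrations of mass that this comparison cannot detect.

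### 4.1 Moving along level surfaces

The first lemma holds for all $s\ge2$.

**Lemma 4.1**
*(a) $|D|\le C\varepsilon$ on $Q_{7/4}$.*

*(b) If $w$ is feasible and $z$ is optimal in (3), then $F(z)\le F(w)+M(|w-y|^2+\varepsilon^2)$.*

**Proof:**
Let $w\in Q_{7/4}$. For $y=w-\varepsilon\mathbf 1$, a solution $z$ of (3) satisfies $z\le w$. Hence $F_\nu(w)\ge F(y)\ge F(w)-C\varepsilon$.

Next take $y=w+(2sM\varepsilon/\kappa)e_1$ and a plane $\Pi$ containing $w$. A solution $z$ satisfies $\langle\nabla F(y),z-w\rangle\ge2sM\varepsilon-sM\varepsilon>0$. So $w$ is infeasible, that is, $F_\nu(w)<F(y)\le F(w)+C\varepsilon$.

Part (b) follows from $\langle\nabla F(y),z-w\rangle\le0$ and (1). $\square$

For the rest of Sections 4.1 and 4.2, let $s\ge3$ and

$$\rho=\varepsilon\sqrt{\log(1/\varepsilon)}.$$

Constants $C_R$, and the required smallness of $\varepsilon$, may depend on a parameter $R\ge1$. Only finitely many values of $R$ will be used.

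The next lemma says that one coordinate of the destination of a move can be prescribed exactly.

**Lemma 4.2** *Let $w,x\in Q_{7/4}$ with $F(w)=F(x)$ and $|w-x|\le R\rho$. For each index $i$ there is a point $z$ with*

$$z_i=x_i,\qquad|z-x|\le\rho,\qquad F_\nu(z)\ge F_\nu(w),\qquad 0\le F(z)-F(w)\le C_R\rho^2.$$

**Proof:**
Choose $j,l$ such that $i,j,l$ are distinct. Put $p=F_\nu(w)=F(x)+O(\varepsilon)$ and $b=x_i-\varepsilon^2$. By adjusting the $j$-th coordinate, we find points $y^0,y^1$ within $O(\varepsilon)$ of $x$ such that

$$F(y^0)=F(y^1)=p,\qquad y_i^0=y_i^1=b,\qquad y_l^1-y_l^0=3\varepsilon.$$

Set $y^{k+2}=y^k$. Let $z^0$ solve a test program at $y^0$ whose plane contains $w$. For $k\ge1$, let $z^k$ solve the test program at $y^k$ with plane

$$y^k+\operatorname{span}\{z^{k-1}-y^k,\ e_j\}.$$

All these programs have level $p$, so $z^{k-1}$ is feasible in the $k$-th one.

Write $z^k-y^k=\theta(z^{k-1}-y^k)+te_j$. We have $|z^k_l-y^k_l|\le\varepsilon$ and $|z_l^{k-1}-y_l^k|\ge2\varepsilon$, so $|\theta|\le1/2$. Considering the $i$-th coordinate, we conclude that $|z_i^k-b|\le2^{-k}\varepsilon$.

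For $n=\lceil\log_2(1/\varepsilon)\rceil$ this gives $x_i-2\varepsilon^2\le z^n_i\le x_i$. Lemma 4.1(b) gives

$$F(z^n)\le F(w)+C_R\rho^2+Cn\varepsilon^2\le F(w)+C_R'\rho^2.$$

Increase the $i$-th coordinate of $z^n$ to $x_i$. If $F$ is still below $F(w)$, increase the $j$-th coordinate by $O(\varepsilon)$ until equality holds. Neither step decreases $F_\nu$. The resulting point lies within $O(\varepsilon)$ of $x$, and hence within $\rho$. $\square$

### 4.2 Comparison of increments

Given a base point $x\in Q_{3/2}$, put

$$f_i=e_i/\partial_iF(x),\qquad\Delta_i(y,a)=F_\nu(y+af_i)-F_\nu(y)\qquad(0\le a\le\rho).$$

For $|y-x|\le R\rho$, the corresponding increment of $F$ differs from $a$ by at most $C_R\rho^2$.

**Lemma 4.3** *Let $K=6+2sM$. If $y,y'$ lie within $R\rho$ of $x$ and $F(y')\ge F(y)+K\rho$, then*

$$\Delta_i(y,a)\le\Delta_j(y',a)+C_R\rho^2\qquad\text{for all }i,j\text{ and }a\in[0,\rho].$$

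**Proof:**
Let $m=(F(y)+F(y'))/2$. For $|q-m|\le3\rho$ there are points

$$x^+(q)=y+t(\mathbf 1-e_i),\qquad x^-(q)=y'+af_j-t'(\mathbf 1-e_j)$$

at which $F=q$. By (1) and the choice of $K$, we have $\rho\le t,t'\le C_R\rho$.

Let $w$ satisfy $|F(w)-m|\le\rho$ and lie within $C_R\rho$ of $x$. We perform the following cycle.

1. Apply Lemma 4.2 to $w$, with target $x^+(F(w))$ and index $i$. The resulting point $z$ satisfies $z_i=y_i$ and $z\ge y$.
2. Pass to $z+af_i$. By (6), $F_\nu$ increases by at least $\Delta_i(y,a)$. The level $q=F(z+af_i)$ satisfies $|q-m|\le3\rho$.
3. Apply Lemma 4.2 to $z+af_i$, with target $x^-(q)$ and index $j$, to obtain $z'$.
4. Pass to $w'=z'-af_j$. Since $w'_j=y'_j$ and $w'\le y'$, (6) shows that $F_\nu$ decreases by at most $\Delta_j(y',a)$.

The point $w'$ lies within $(1+1/\kappa)\rho$ of $x^-(q)$. So the bound on the distance to $x$ does not deteriorate when the cycle is repeated. With some $\gamma=C_R\rho^2$, we have

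$$F_\nu(w')\ge F_\nu(w)+\Delta_i(y,a)-\Delta_j(y',a),\qquad|F(w')-F(w)|\le\gamma.$$

Starting at $x^+(m)$, we can therefore run $n=\lfloor\rho/\gamma\rfloor\ge\rho/(2\gamma)$ cycles. In total $F$ changes by at most $\rho$, so $F_\nu$ changes by at most $2\rho$, by Lemma 4.1(a). Hence $\Delta_i(y,a)-\Delta_j(y',a)\le2\rho/n\le4\gamma$. $\square$

To remove the condition on the levels, fix an index $k$ and put

$$R'=(K+sMR)/\kappa,\qquad y^\pm=x\pm R'\rho(\mathbf 1-e_k).$$

Every $y$ within $R\rho$ of $x$ satisfies $F(y^-)+K\rho\le F(y)\le F(y^+)-K\rho$. Lemma 4.3, with $R'$ in place of $R$, gives

$$\Delta_k(y^-,a)-C_R\rho^2\le\Delta_i(y,a)\le\Delta_k(y^+,a)+C_R\rho^2.$$

Consequently, for all $y,y'$ within $R\rho$ of $x$, all $i,j$ and all $a\in[0,\rho]$,

$$|\Delta_i(y,a)-\Delta_j(y',a)|\le\nu(S_k(x))+C_R\rho^2,\tag{13}$$

where

$$S_k(x)=\Big\{\xi\ \Big|\ 0<\xi_k-x_k\le\rho/\kappa,\ \ -R'\rho<\max_{l\ne k}(\xi_l-x_l)\le R'\rho\Big\}.$$

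It remains to bound the mass of this set.

**Lemma 4.4** *For $x\in Q_{5/4}$ and $i\ne j$, the set*

$$W_{ij}(x)=\{\xi\mid 0<\xi_l-x_l\le\rho/M\ \ (l=i,j),\quad \xi_l\le x_l\ \ (l\ne i,j)\}$$

*satisfies $\nu(W_{ij}(x))\le C\rho^2$.*

**Proof:**
Take $R=1$ and $k\notin\{i,j\}$. Consider the points

$$x^n=x+n(\rho/\kappa)e_k\in Q_{3/2},\qquad 0\le n<\lfloor\kappa\eta/(4\rho)\rfloor.$$

The sets $S_k(x^n)$ are disjoint. They lie in the difference of two nested lower orthants whose vertices belong to $Q_{7/4}$ and are $2R'\rho$ apart. By Lemma 4.1(a), their total mass is $O(\rho)$. Hence $\nu(S_k(x^n))=O(\rho^2)$ for some $n$.

Use this $x^n$ as base point, and take $a=\rho\,\partial_iF(x^n)/M$. Then (6) and (13) give

$$\nu(W_{ij}(x^n))=\Delta_i(x^n+(\rho/M)e_j,a)-\Delta_i(x^n,a)=O(\rho^2).$$

Since $k\notin\{i,j\}$, we have $W_{ij}(x)\subseteq W_{ij}(x^n)$. $\square$

**Proof of Theorem 2.1(ii):**
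Let $x\in Q_1$ and $R=1/\kappa$. The set $S_k(x)$ is covered by boundedly many sets $W_{kj}(x')$ with $x'\in Q_{5/4}$. Thus (13) becomes

$$|\Delta_i(y,a)-\Delta_j(y',a)|\le C\rho^2.\tag{14}$$

For $0<a\le\rho$, the increments $\Delta_1(x+naf_1,a)$, $0\le n<\lfloor\rho/a\rfloor$, have sum $O(\rho)$, by Lemma 4.1(a). Comparing with the smallest of them in (14), we obtain

$$0\le\Delta_i(y,a)\le C(a+\rho^2).\tag{15}$$

Now let $F(x')=F(x)$ and $|x'-x|\le\rho/M$. Write $x'-x=\sum_ia_if_i$. Then $|a_i|\le\rho$ and, by (1), $\sum_ia_i=O(\rho^2)$. Successively matching positive and negative coefficients, we can pass from $x$ to $x'$, inside the box they span, by

- at most $s$ steps $a(f_i-f_j)$ with $0\le a\le\rho$, and
- at most $s$ steps $\pm af_i$ with $a=O(\rho^2)$.

Each step changes $F_\nu$ by $O(\rho^2)$, by (14) and (15). So $|F_\nu(x')-F_\nu(x)|\le C\rho^2$.

Finally, let $z\ne z'$ be points of $Q_1$ with $F(z)=F(z')$. The equation

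$$F\big(z+\alpha(z'-z)^+-\beta(z'-z)^-\big)=F(z)$$

defines an increasing bijection $\alpha\mapsto\beta$ of $[0,1]$. This gives a path from $z$ to $z'$ in the level surface and in $Q_1$. It is monotone in every coordinate, so its length is at most $s|z-z'|$. Dividing it into pieces of length at most $\rho/M$ yields

$$|F_\nu(z)-F_\nu(z')|\le C\rho(|z-z'|+\rho).$$

Together with Lemma 4.1(a), this proves $\tau_1(\nu)=O(\rho)$. $\square$

### 4.3 Sharpness

The order in Theorem 2.1(i) is attained by translations. Indeed, for $F_\nu(z)=F(z-\varepsilon e_1)$ we have $\tau_4(\nu)=O(\varepsilon)$ by (5), and $E(\nu)\ge c\varepsilon$ by Lemma 4.1(a). The order in part (ii) is attained as well.

**Example 4.5** *For any $\mu$ satisfying (A), put $b=z^0_1$ and*

$$\chi(t)=\log^+\frac{\varepsilon}{\max\{|t-b|,\varepsilon^{3/2}\}},\qquad F_\nu(z)=F(z-\varepsilon^2\chi(z_1)e_1).$$

*Then $E(\nu)\le C\varepsilon$, whereas $\tau_1(\nu)\ge c\rho$, where $\rho=\varepsilon\sqrt{\log(1/\varepsilon)}$.*

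**Proof:**
The function $\chi$ has Lipschitz constant $\varepsilon^{-3/2}$. So $t\mapsto t-\varepsilon^2\chi(t)$ is an increasing homeomorphism, and $F_\nu$ is a distribution function. Compare the centre $z^0$ with a point on the same level surface, at distance $O(\varepsilon)$, whose first coordinate is $b+\varepsilon$. The values of $F_\nu$ differ by at least $c\rho^2$, which gives the bound on $\tau_1$.

By (5) and Theorem 2.1(i), every test program has solutions, and any solution $z$ satisfies $d:=|z-y|=O(\rho)$. Suppose $d\ge\varepsilon$. Let $p=F(y)$, and let $\Pi$ be parallel to $e_j$. Since $F_\nu\le F$ and $y+C\rho^2e_j$ is feasible, we have $0\le\langle\nabla F(y),z-y\rangle\le C\rho^2$. Hence $F=p+O(\rho^2)$ on the segment $[y,z]$.

Of the two points $y$ and $y+(\varepsilon/d)(z-y)$, let $w$ be one with the larger value of $|w_1-b|$. Then $|z_1-b|\le(2d/\varepsilon)|w_1-b|$. Shift $w$ by $O(\rho^2)$ along $e_j$ to a point $w'\in\Pi$ with $F_\nu(w')=p$. We obtain

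$$|w'-y|=O(\varepsilon),\qquad\chi(w_1')\le\chi(z_1)+\log(2d/\varepsilon)+1.$$

Within $O(\rho)$ of $y$ we have $F_\nu(x)=F(x)-\varepsilon^2\chi(x_1)\partial_1F(y)+O(\varepsilon^2)$. As $F_\nu(z)\ge F_\nu(w')$, it follows that

$$F(w')-F(z)\le C\varepsilon^2\log(2d/\varepsilon).$$

On the other hand, (2), the optimality of $z$, and (1) give

$$F(z)-p+cd^2-C\varepsilon^2\le\langle\nabla F(y),z-y\rangle\le\langle\nabla F(y),w'-y\rangle\le F(w')-p+C\varepsilon^2.$$

Thus $(d/\varepsilon)^2\le C\log(2d/\varepsilon)$, and $d=O(\varepsilon)$. $\square$

## 5 Discrete approximations

Let $N(\varepsilon)$ be the least number of atoms of a finitely supported probability measure $\nu$ with $E(\nu)\le\varepsilon$. Locations and weights are unrestricted, but the same $\nu$ must serve all test programs.

**Theorem 5.1** *In addition to (A), assume that $\mu$ dominates a positive multiple of Lebesgue measure on $Q_1$. Then the following holds for small $\varepsilon$.*

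*(i) If $s\ge3$, then*

$$c\,\varepsilon^{-2}\big(\log(1/\varepsilon)\big)^{(s-3)/2}\le N(\varepsilon)\le C\,\varepsilon^{-2}\big(\log(1/\varepsilon)\big)^{s-1/2}.$$

*(ii) If $s=2$, then $N(\varepsilon)\ge c\,\varepsilon^{-3/2}$. If, moreover, $\mu$ has independent components, then $N(\varepsilon)\le C\varepsilon^{-3/2}$.*

### 5.1 Three or more random inequalities

The upper bound follows from known discrepancy estimates. For the lower bound, Theorem 2.1(ii) allows us to apply Roth's orthogonal function method [11] inside a thin slab. For extensions of that method to weights and densities, see [3]. We include the short argument.

**Proof of Theorem 5.1(i):**
By [1, Theorem 1], for every Borel probability measure on a cube and every $N\ge2$, there is a measure with at most $N$ atoms at Kolmogorov distance $O((\log N)^{s-1/2}/N)$. Apply this to the image of $\mu$ under coordinatewise projection onto $Q_5$, whose distribution function equals $F$ on $Q_4$. Then (5) and Theorem 2.1(i) give the upper bound.

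Conversely, let $\nu$ have $N$ atoms and $E(\nu)\le\varepsilon$. By Theorem 2.1(ii), $\tau_1(\nu)\le t:=L\varepsilon\sqrt{\log(1/\varepsilon)}$. Put $w=t^{3/2}$. Some slab

$$S=\{z\in Q_{1/2}\mid b\le z_1\le b+w\}$$

of width $w$ has at most $2Nw/\eta$ atoms in its interior. By (7), the function $G(z)=D(z)-D(b,z_2,\dots,z_s)$ is $O(t^2)$ on $S$.

Let $n\ge1$ be minimal with $2^n\ge4Nw/\eta$. For nonnegative integers $n_1,\dots,n_s$ with sum $n$, divide the $i$-th side of $S$ into $2^{n_i}$ equal parts. There are at least $cn^{s-1}$ such partitions. Each consists of $2^n$ boxes of volume $v=2^{-n}w\eta^{s-1}$, and at least half of these have no atom in their interior.

For such an empty box $P=\prod_iP_i$, let $h_P$ be its Haar function. This is the product of the functions equal to $-1$ on the left half of $P_i$, to $1$ on the right half, and to $0$ elsewhere. Then

$$\int\mathbf 1_{\{\xi\le z\}}h_P(z)\,dz=\prod_i\operatorname{dist}(\xi_i,\mathbb R\setminus P_i).$$

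The right side has $\nu$-integral zero and $\mu$-integral at least $cv^2$. Hence $|\int Gh_P|=|\int Dh_P|\ge cv^2$. The functions $h_P$ are mutually orthogonal, with squared norm $v$. Bessel's inequality gives

$$Ct^4\,2^nv\ge\int_SG^2\ge c\,n^{s-1}2^nv^3,\qquad\text{so}\qquad t^2\ge c\,n^{(s-1)/2}2^{-n}w.$$

In particular, $2^n\ge ct^{-1/2}$, so $n\ge c\log(1/t)$ and $n>1$. Minimality of $n$ then gives $2^n<8Nw/\eta$. Therefore $N\ge ct^{-2}(\log(1/t))^{(s-1)/2}$, which is the asserted bound. $\square$

### 5.2 Two random inequalities

The following example proves the upper bound in Theorem 5.1(ii). It also shows that Theorem 2.1(ii) is false for $s=2$.

**Example 5.2** *Let $s=2$, and let $F(z)=F_1(z_1)F_2(z_2)$ satisfy (A). For small $h>0$ there is a measure $\nu$ with $O(h^{-3/2})$ atoms such that $E(\nu)\le Ch$ and $\tau_1(\nu)\ge c\sqrt h$.*

**Proof:**
Put $k_i(z_i)=\lfloor h^{-1}\log F_i(z_i)\rfloor$ and $n=\lceil h^{-1/2}\rceil$. Let $\psi$ be the piecewise linear interpolant of $\exp$ with nodes $nh\mathbb Z$. Then $\psi=\exp+O(h)$ on $(-\infty,0]$. On $Q_3$ define

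$$G(z)=\psi\big(h(k_1(z_1)+k_2(z_2))\big).$$

This is a nondecreasing, right-continuous step function with values in $(0,1)$.

Call $z$ a grid point if both numbers $h^{-1}\log F_i(z_i)$ are integers. At a grid point with $k_1+k_2=k$, the mixed difference of $G$ is

$$\psi(hk)-2\psi(h(k-1))+\psi(h(k-2)).$$

It is nonnegative, and it vanishes unless $k-1\in n\mathbb Z$. Hence $G=F_\nu$ on $Q_3$ for a probability measure $\nu$ with $O(h^{-3/2})$ atoms at grid points, $O(h^{-1})$ atoms on the left and lower edges of $Q_3$, and one distant atom carrying the remaining mass.

The feasible set of (3) has the form $\{z\in Q_3\mid k_1+k_2\ge k\}$, where $q:=e^{hk}=F(y)+O(h)$. It is contained in $\{F\ge q\}$ and contains grid points on the curve $F=q$ with spacing $O(h)$.

Take $y_q$ from the proof of Theorem 2.1(i). Then $|y_q-y|=O(h)$, and $\nabla u(y_q)$ is a positive multiple of $\nabla F(y)$. Let $w$ be one of the above grid points within $O(h)$ of $y_q$. By (2), every solution $z$ satisfies

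$$\kappa|z-y_q|^2\le\langle\nabla u(y_q),z-y_q\rangle\le\langle\nabla u(y_q),w-y_q\rangle=O(h^2).$$

Thus $E(\nu)=O(h)$.

Finally, $k_1+k_2$ drops by one as soon as we leave a grid point along its level curve. So $F_\nu$ jumps there by at least $ch$, and $\tau_1(\nu)^2\ge ch$. $\square$

For the lower bound, let $s=2$ and $E(\nu)\le\varepsilon$. Lemma 4.2 is no longer available, but a weaker statement holds. If $w,x\in Q_{3/2}$ satisfy $F(w)=F(x)$ and $d\ge\max\{|w-x|,\varepsilon\}$, then there is a point $z$ with

$$|z-x|\le C_0\varepsilon,\qquad F_\nu(z)\ge F_\nu(w),\qquad0\le F(z)-F(w)\le C_0\varepsilon d.\tag{16}$$

To see this, place $O(d/\varepsilon)$ points with spacing at most $\varepsilon$ along the level curve from $w$ to $x$. Shift each by $O(\varepsilon)$ onto the curve $F=F_\nu(w)$, and solve the corresponding test programs in order. By Lemma 4.1(b), each step increases $F$ by at most $O(\varepsilon^2)$. At the end, increase one coordinate by $O(\varepsilon)$ if necessary. We call this *moving $w$ towards $x$*.

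**Lemma 5.3** *There are constants $K,C$ with the following property. Let $x,x'\in Q_1$ satisfy $F(x)=F(x')$ and $|x-x'|\le d$, where $\varepsilon\le d\le\sqrt\varepsilon$. If the square $x'+[-K\varepsilon,K\varepsilon]^2$ has $\nu$-measure zero, then $\nu(\{x\})\le C\varepsilon d$.*

**Proof:**
Put $p=F(x)$, $K_0=2MC_0+3$ and $f=(1/\partial_1F(x'),1/\partial_2F(x'))$. Consider two points $a,b$ within $O(d)$ of $x$ whose $F$-values lie within $K_0\varepsilon$ of $p$. Assume that the mean of these two values lies within $\varepsilon$ of $p$. We perform the following cycle.

1. Move $a$ and $b$ towards the points of their level curves with first coordinates $x_1-K_1\varepsilon$ and $x_1+K_1\varepsilon$, respectively. If $K_1$ is large in terms of $K_0$ and $C_0$, the new points satisfy $a_1<x_1<b_1$ and $b_2<x_2<a_2$.
2. Replace them by $v=a\vee b$ and $w=a\wedge b$. The sum of the two values of $F_\nu$ increases by the mass of the half-open rectangle $(w,v]$, which is at least $\nu(\{x\})$.
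3. Move $v$ and $w$ towards the points $x'+tf$ and $x'+t'f$ of their level curves. Here $2t=F(v)-p+O(\varepsilon^2)$ and $2t'=F(w)-p+O(\varepsilon^2)$. For $K$ large, the resulting points $v',w'$ lie in the square of measure zero.
4. Replace them by $a'=(v_1',w_2')$ and $b'=(w_1',v_2')$. Since the square has measure zero, the sum of the values of $F_\nu$ is unchanged.

By (16) and (1), the changes of the mean of the two $F$-values in these steps total at most $\gamma=C\varepsilon d\le\varepsilon$. Moreover, $F(a')$ and $F(b')$ differ from $p+t+t'$ by at most $2MC_0\varepsilon+O(\varepsilon^2)$, and $|t+t'|\le2\varepsilon+O(\varepsilon^2)$. So both values again lie within $K_0\varepsilon$ of $p$.

Starting with $a=b=x$, we can therefore run $n=\lfloor\varepsilon/\gamma\rfloor$ cycles. The sum of the values of $F_\nu$ increases by at least $n\,\nu(\{x\})$. By Lemma 4.1(a), it increases by at most $C\varepsilon$. Hence $\nu(\{x\})=O(\gamma)$. $\square$

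**Proof of Theorem 5.1(ii):**
Only the lower bound remains. Let $\nu$ be finitely supported with $E(\nu)\le\varepsilon$. By Lemma 4.1(a) and the assumption on $\mu$, there is a constant $H$ such that every square $P\subseteq Q_1$ of side $H\sqrt\varepsilon$ has $\nu(P)\ge\varepsilon$. We can choose at least $c/\varepsilon$ such squares whose concentric triples $3P$ are disjoint and lie in $Q_1$. It suffices to show that the number $n\ge1$ of atoms in each $3P$ is at least $c\varepsilon^{-1/2}$.

Suppose $n\le c_1\varepsilon^{-1/2}$ for a small constant $c_1$, and let $x\in P$ be an atom. On the level curve through $x$, take the $n+1$ points with first coordinates $x_1+3K\varepsilon k$, $0\le k\le n$. The squares of half-side $K\varepsilon$ around them are disjoint and lie in $3P$, so one of them contains no atom. Lemma 5.3, with $d=Cn\varepsilon$, gives $\nu(\{x\})\le Cn\varepsilon^2$. Summing over the atoms in $P$, we obtain $\varepsilon\le\nu(P)\le Cn^2\varepsilon^2$. Thus $n\ge c\varepsilon^{-1/2}$ in either case. $\square$

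Two questions about $N(\varepsilon)$ remain open: the exact power of the logarithm for $s\ge3$, and the exponent for two dependent components. In the latter case, Theorem 5.1(ii) and the upper bound of Section 5.1, whose proof also works for $s=2$, place the exponent between $3/2$ and $2$.

## References

[1] C. Aistleitner, D. Bilyk and A. Nikolov, "Tusnády's problem, the transference principle, and non-uniform QMC sampling," in: *Monte Carlo and Quasi-Monte Carlo Methods 2016* (Springer, 2018); arXiv:1703.06127.

[2] J.F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems* (Springer, New York, 2000).

[3] W.W.L. Chen, "On irregularities of distribution and approximate evaluation of certain functions," *Quarterly Journal of Mathematics Oxford* 36 (1985) 173-182.

[4] R. Henrion, C. Küchler and W. Römisch, "Scenario reduction in stochastic programming with respect to discrepancy distances," *Computational Optimization and Applications* 43 (2009) 67-93.

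[5] R. Henrion and W. Römisch, "Metric regularity and quantitative stability in stochastic programs with probabilistic constraints," *Mathematical Programming* 84 (1999) 55-88. Statement numbers refer to the preprint version.

[6] R. Henrion and W. Römisch, "Hölder and Lipschitz stability of solution sets in programs with probabilistic constraints," *Mathematical Programming* 100 (2004) 589-611.

[7] R. Henrion and W. Römisch, "Problem-based optimal scenario generation and reduction in stochastic programming," *Mathematical Programming* 191 (2022) 183-205.

[8] A.J. Hoffman, "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards* 49 (1952) 263-265.

[9] S.T. Rachev and W. Römisch, "Quantitative stability in stochastic programming: The method of probability metrics," *Mathematics of Operations Research* 27 (2002) 792-818.

[10] S.M. Robinson, "Some continuity properties of polyhedral multifunctions," *Mathematical Programming Study* 14 (1981) 206-214.

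[11] K.F. Roth, "On irregularities of distribution," *Mathematika* 1 (1954) 73-79.

[12] L. Tian and J.O. Royset, "Approximating Rockafellians mitigate distributional perturbations: Discontinuous integrands and chance-constrained applications," arXiv:2507.15801 (2025).
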